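\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bA}{\mathbf{A}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\im}{im}

\title{A linear divide-and-conquer step for matrix multiplication needs seven half-size subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, over every field and for every~$n$, the product of two $2n\times 2n$ matrices cannot be obtained exactly from six products of $n\times n$ matrices, even when their operands are arbitrary linear functions of the respective inputs and their results are recombined by an arbitrary linear map. The classical optimality of Strassen's algorithm is the case~$n=1$.

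More generally, six bilinear subproblems of any kind cannot compute the $N\times N$ product in this way if their operands and results have at most $(1/4+c)N^2$ coordinates, where $c>0$ is an absolute constant. We also show that $k$ such subproblems with at most $d$ coordinates must satisfy $kd\ge 2N^2-N\sqrt d$.
\end{abstract}

\section{Introduction}

Strassen~\cite{Strassen} reduced the product of two matrices of even size to seven products of half that size. Hopcroft and Kerr~\cite{HK} (modulo~$2$) and Winograd~\cite{Winograd} then proved that six multiplications do not suffice for $2\times2$ matrices, and Landsberg~\cite{Landsberg06} extended this to approximate algorithms over~$\mathbb C$. These results show that Strassen's step is optimal among \emph{blockwise} steps, in which each operand is a scalar combination of four equal blocks. They do not apply to a step that looks inside the blocks.

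Less rigid steps are useful. Makarov's $5\times5$ algorithm~\cite{Makarov} rests on seven subproblems of unequal shapes; see~\cite{DIS} for related constructions. Sedoglavic~\cite{Sedoglavic} found that two of Makarov's subproblems have terms that can be merged, and asked whether other divide-and-conquer algorithms can be simplified in the same way. Kauers, Moosbauer and Wood~\cite{KMW} lowered the exponents of several algorithms by regrouping their terms into larger subproblems. How far can such reshaping and regrouping go? In particular, when the blocks are large, can one of the seven subproblems be absorbed by the other six?

Asymptotic arguments do not forbid this. A step with six half-size products would give the bound $\omega\le\log_2 6$ on the exponent of matrix multiplication, and this bound is true~\cite{CW}. Over~$\mathbb C$, the recent bound $\omega\le 9/4$~\cite{OpenAI,DLSW} is compatible even with five products. Counting dimensions shows only that four are needed, and~\cite[Proposition~11]{KMW} shows that this count is not attained by a certain class of decompositions. We know of no stronger earlier bound for general linear steps.

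We prove here that seven subproblems are needed for every block size, whatever linear maps are used and whatever bilinear maps the subproblems compute. We also treat other ratios of sizes. The rank of the $N\times N$ product is at least $2N^2-1$~\cite{BD,AS}, and we show that the leading term~$2N^2$ survives when the multiplications are replaced by arbitrary bilinear subproblems of dimension~$o(N^2)$, each charged only for its dimension. Section~\ref{sec:statements} states both results, Sections~\ref{sec:seven} and~\ref{sec:two} prove them, and Section~\ref{sec:end} discusses their scope.

\section{Two lower bounds for divide-and-conquer steps}\label{sec:statements}

Let $\K$ be a field, $N\ge1$, and let $\M$ be the space of $N\times N$ matrices over~$\K$.

\begin{definition}---
A \emph{decomposition} of the $N\times N$ product into $k$ subproblems is an identity
\begin{equation}\label{eq:dec}
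AB=\sum_{i=1}^{k}h_i\Bigl(\mu_i\bigl(f_i(A),g_i(B)\bigr)\Bigr)\qquad(A,B\in\M),
\end{equation}
where $F_i,G_i,L_i$ are finite-dimensional vector spaces, the maps $f_i:\M\to F_i$, $g_i:\M\to G_i$ and $h_i:L_i\to\M$ are linear, and $\mu_i:F_i\times G_i\to L_i$ is bilinear. The \emph{size} of subproblem~$i$ is $\max(\dim F_i,\dim G_i,\dim L_i)$.
\end{definition}

An $n\times n$ product is a subproblem of size~$n^2$. Rectangular products, partial products and arbitrary groups of terms of a bilinear algorithm are subproblems too. In tensor language, \eqref{eq:dec} is a block term decomposition~\cite{DL}.

\begin{theorem}\label{thm:seven}---
There is an absolute constant $c>0$ such that, for every field and every $N\ge1$, any decomposition of the $N\times N$ product into six subproblems has a subproblem of size greater than $(1/4+c)N^2$.
\end{theorem}

\begin{corollary}\label{cor:seven}---
Let $N$ be even, or odd and at least~$1/c$. The least number of $\lceil N/2\rceil\times\lceil N/2\rceil$ products in a decomposition of the $N\times N$ product is seven.
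\end{corollary}

Indeed, $\lceil N/2\rceil^2\le(1/4+c)N^2$ for these~$N$, and Strassen's algorithm (with padding) attains seven.

\begin{theorem}\label{thm:two}---
Over every field, a decomposition~\eqref{eq:dec} with $\dim F_i\le d$ for all~$i$ satisfies
\[
\sum_{i=1}^k(\dim G_i+\dim L_i)\ge 4N^2-2N\sqrt d .
\]
In particular, if all the subproblems have size at most~$d$, then $kd\ge2N^2-N\sqrt d$.
\end{theorem}

Thus a decomposition of the $mn\times mn$ product into subproblems of size at most~$n^2$ has at least $2m^2-m$ terms, for every~$n$.

Identity~\eqref{eq:dec} is preserved by extension of scalars, so in the proofs we assume that $\K$ is algebraically closed.

\begin{notation}---
For subspaces $U\subseteq\K^m$ and $V\subseteq\K^{m'}$, the \emph{block} $U\otimes V$ is the span of the matrices $uv^{\mathsf T}$ with $u\in U$ and $v\in V$. The \emph{hook} of $U$ and $V$ is
\[
\Gamma(U,V)=U\otimes\K^{m'}+\K^m\otimes V .
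\]
For a space $P$ of matrices, $\col P$ and $\row P$ are the spans of all their columns and of all their rows, so $P\subseteq\col P\otimes\row P$. We write $P\cdot Q$ for the span of the products of elements of $P$ and~$Q$, and we put $E=\K^N$.
\end{notation}

For subspaces $P,Q$ of~$\M$ we have
\begin{gather}
P\cdot\M=\col P\otimes E,\qquad \M\cdot Q=E\otimes\row Q,\label{eq:ideals}\\
P\cdot Q=0\ \Longrightarrow\ \dim\row P+\dim\col Q\le N.\label{eq:zero}
\end{gather}
Both proofs also use the fact that a thin hook completes any subspace of small codimension.

\begin{lemma}\label{lem:hook}---
Let $0\le r\le\min(m,m')$, and let $P\subseteq\K^{m\times m'}$ be a subspace of codimension less than $(r+1)^2$. Then $P+\Gamma(U,V)=\K^{m\times m'}$ for some $U$ and $V$ of dimension~$r$.
\end{lemma}

\begin{proof}
The counterexamples of a given codimension form a closed subset of a Grassmannian, stable under $\mathrm{GL}_m\times\mathrm{GL}_{m'}$. Suppose that it is not empty. By Borel's fixed point theorem~\cite[Theorem~10.4]{Borel}, some counterexample $P$ is stable under $A\mapsto SAT^{\mathsf T}$ for all invertible lower triangular $S$ and~$T$.

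Stability under diagonal matrices implies that $P$ is spanned by matrix units. Stability under triangular ones implies that, if the position $(i,j)$ is missing from~$P$, then so is every $(i',j')$ with $i'\le i$ and $j'\le j$. Fewer than $(r+1)^2$ positions are missing, so each of them lies in the first $r$ rows or in the first $r$ columns. This hook completes~$P$, a contradiction.
\end{proof}

\section{Where does the seventh subproblem come from?}\label{sec:seven}

As in the classical lower bounds, we look at inputs that switch some subproblems off. Those proofs go on to extract a basis from the linear forms of the algorithm. That is not possible here, because one $f_i$ may be partly determined by the others. We first show instead that any three of the six output spaces nearly fill a hook, and then that these twenty hooks are incompatible.

\begin{notation}---
For $I\subseteq\{1,\dots,k\}$, with complement~$\bar I$, put
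\[
X_I=\bigcap_{i\notin I}\ker f_i,\qquad Y_I=\bigcap_{i\notin I}\ker g_i,\qquad H_i=\im h_i,\qquad H_I=\sum_{i\in I}H_i,
\]
and $Z_I=\{C\in\M:\operatorname{tr}(DC)=0\text{ for all }D\in H_{\bar I}\}$. We also put
\[
U_I=\col X_I,\qquad V_I=\row X_I,\qquad W_I=\row Y_I .
\]
\end{notation}

Identity~\eqref{eq:dec} gives, for all $I$ and~$J$,
\begin{equation}\label{eq:support}
X_I\cdot Y_J\subseteq H_{I\cap J}.
\end{equation}
In particular $X_I\cdot\M\subseteq H_I$ and $\M\cdot Y_I\subseteq H_I$.

\begin{lemma}\label{lem:hexagon}---
Let $P_1,\dots,P_6$ be the spaces $X_I,\,Y_{\bar I},\,Z_I,\,X_{\bar I},\,Y_I,\,Z_{\bar I}$. Then
\[
\sum_{s=1}^6 2\sqrt{\dim P_s}\ \le\ \sum_{s=1}^6(\dim\col P_s+\dim\row P_s)\ \le\ 6N .
\]
\end{lemma}

\begin{proof}
The first inequality holds term by term, since $P_s\subseteq\col P_s\otimes\row P_s$.

By~\eqref{eq:support}, $X_I\cdot Y_{\bar I}=0$. Let $C\in Z_I$. If $B\in Y_{\bar I}$, then $\operatorname{tr}(ABC)=0$ for all~$A$, so $BC=0$. If $A\in X_{\bar I}$, then $\operatorname{tr}(ABC)=0$ for all~$B$, so $CA=0$. The same holds with $I$ and $\bar I$ exchanged. Hence $P_s\cdot P_{s+1}=0$ for all $s$ modulo~$6$, and we add the six inequalities~\eqref{eq:zero}.
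\end{proof}

\paragraph{A sequence of counterexamples.}
Suppose that Theorem~\ref{thm:seven} is false. Then there is a sequence of decompositions into six subproblems, of sizes at most
\[
d=N^2/4+o(N^2).
\]
The field and $N$ may vary along the sequence. The symbol $o(\cdot)$ refers to the index of the sequence, and $N$ need not tend to infinity.

For subspaces $P,Q$ of~$\M$ depending on this index, write $P\lesssim Q$ when $\dim(P+Q)-\dim Q=o(N^2)$. For subspaces of~$E$, use the same notation with~$o(N)$. Write $P\approx Q$ when $P\lesssim Q$ and $Q\lesssim P$. The relation $\lesssim$ is transitive, and it is compatible with sums and with tensoring by~$E$. If $P\lesssim Q$ and $\dim P\ge\dim Q$ up to an error of the same order, then $P\approx Q$.

We call a three-element subset of $\{1,\dots,6\}$ a \emph{triple}. The next three lemmas concern our sequence.

\begin{lemma}\label{lem:shape}---
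For every triple~$I$, the spaces $U_I,V_I,W_I$ have dimension $N/2+o(N)$, the spaces $X_I,Y_I$ have dimension $N^2/4+o(N^2)$, and
\[
H_I\approx\Gamma(U_I,W_I),\qquad \dim H_I=3N^2/4+o(N^2).
\]
\end{lemma}

\begin{proof}
Each space $P_s$ of Lemma~\ref{lem:hexagon} has dimension at least $N^2-3d=N^2/4-o(N^2)$. Put $u_s=\dim\col P_s$ and $v_s=\dim\row P_s$. Each $u_s+v_s$ is at least $N-o(N)$ and their total is at most~$6N$, so each equals $N+o(N)$. Together with
\[
N^2/4-o(N^2)\le\dim P_s\le u_sv_s=\tfrac14(u_s+v_s)^2-\tfrac14(u_s-v_s)^2,
\]
this gives the first two assertions.

By~\eqref{eq:ideals} and~\eqref{eq:support}, $H_I$ contains $\Gamma(U_I,W_I)$. This hook has dimension $3N^2/4+o(N^2)$, while $\dim H_I\le3d$. The remaining assertions follow.
\end{proof}

Next we show that the arm $U_I\otimes E$ of the hook is divided among the three subproblems in strips of full height.

\begin{lemma}\label{lem:strips}---
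For every triple~$I$ there are subspaces $S_{I,j}\subseteq E$, for $j\in I$, with
\[
U_I\otimes S_{I,j}\lesssim H_j\qquad\text{and}\qquad\sum_{j\in I}S_{I,j}\approx E .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:shape}, $X_I$ has codimension $o(N^2)$ in $U_I\otimes V_I$. Lemma~\ref{lem:hook}, applied inside this block, gives $U'\subseteq U_I$ and $V'\subseteq V_I$ of dimension $o(N)$ such that
\begin{equation}\label{eq:fill}
U_I\otimes V_I=X_I+U'\otimes V_I+U_I\otimes V'.
\end{equation}
For $j\in I$ define
\begin{align*}
Y'_j&=\{B\in Y_{\bar I\cup\{j\}}: v^{\mathsf T}B=0\text{ for all }v\in V'\},\\
S_{I,j}&=\operatorname{span}\{B^{\mathsf T}v: B\in Y'_j,\ v\in V_I\}.
\end{align*}
Multiply~\eqref{eq:fill} on the right by~$Y'_j$. The left side becomes $U_I\otimes S_{I,j}$. On the right side, the first term lands in $H_j$ by~\eqref{eq:support}, the second lands in $U'\otimes E$, and the third vanishes. Hence $U_I\otimes S_{I,j}\lesssim H_j$.

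The map $(g_j)_{j\in I}$ has kernel $Y_{\bar I}$ and sends the three spaces $Y_{\bar I\cup\{j\}}$ into three different summands of $\bigoplus_{j\in I}G_j$. These spaces are therefore independent modulo~$Y_{\bar I}$. Each has dimension at least $N^2-2d$, so
\[
\dim\sum_{j\in I}Y_{\bar I\cup\{j\}}\ \ge\ 3(N^2-2d)-2\dim Y_{\bar I}\ =\ N^2-o(N^2).
\]
Since $Y'_j\approx Y_{\bar I\cup\{j\}}$, we get $\sum_jY'_j\approx\M$. Put $S=\sum_jS_{I,j}$. Every $B$ in $\sum_jY'_j$ satisfies $B^{\mathsf T}V_I\subseteq S$, which is a condition of codimension $(\dim V_I)(N-\dim S)$. As $\dim V_I=N/2+o(N)$, it follows that $S\approx E$.
\end{proof}

We have chosen finitely many subspaces $U_I$, $W_I$ and $S_{I,j}$ of~$E$. After passing to a subsequence, the dimension of every sum of some of them, divided by~$N$, has a limit.

\begin{lemma}\label{lem:exchange}---
Let $I=\{p,q,j\}$ and $I'=\{p,q,j'\}$ be triples. Then $U_{I'}\approx U_I$ or $H_j\lesssim U_I\otimes E$.
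\end{lemma}

\begin{proof}
Put $S=S_{I,p}+S_{I,q}$. By Lemmas~\ref{lem:strips} and~\ref{lem:shape},
\[
U_I\otimes S\ \lesssim\ H_p+H_q\ \subseteq\ H_{I'}\ \approx\ \Gamma(U_{I'},W_{I'}).
\]
The quotient of $\M$ by this hook is $(E/U_{I'})\otimes(E/W_{I'})$. Computing the dimension of the image of $U_I\otimes S$ in it, we obtain
\[
\frac{\dim(U_I+U_{I'})-\dim U_{I'}}{N}\cdot\frac{\dim(S+W_{I'})-\dim W_{I'}}{N}\longrightarrow0 .
\]
Both factors converge, so one of them tends to zero. If it is the first, then $U_I\approx U_{I'}$, because both spaces have dimension $N/2+o(N)$.

If it is the second, then $\dim S\le N/2+o(N)$, and so $\dim S_{I,j}\ge N/2-o(N)$ by Lemma~\ref{lem:strips}. The strip $U_I\otimes S_{I,j}\lesssim H_j$ then has dimension at least $d-o(N^2)$, while $\dim H_j\le d$. Hence $H_j\approx U_I\otimes S_{I,j}\subseteq U_I\otimes E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seven}]
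We first show that all the spaces $U_I$ are equivalent for~$\approx$. Define the \emph{core} of a triple $I$ as
\[
\kappa(I)=\{j\in\{1,\dots,6\}: H_j\lesssim U_I\otimes E\}.
\]
It depends only on the equivalence class of~$U_I$. It has at most two elements, since any three spaces $H_j$ span $3N^2/4+o(N^2)$ dimensions and $U_I\otimes E$ has only $N^2/2+o(N^2)$.

Every triple $J$ containing $I\cap\kappa(I)$ satisfies $U_J\approx U_I$. To see this, go from $I$ to $J$ by exchanging the elements of $I\setminus J$ for those of $J\setminus I$, one at a time. No removed element is in the core, so by Lemma~\ref{lem:exchange} neither the class nor the core changes on the way.

Assume that there are at least two classes. Given any triple~$I$, let $I'$ be any triple with $U_{I'}\not\approx U_I$. No triple can contain both $I\cap\kappa(I)$ and $I'\cap\kappa(I')$, so the union of these two sets has at least four elements. Hence $\kappa(I)$ and $\kappa(I')$ are disjoint pairs, and $\kappa(I)\subseteq I$. The distinct cores are thus disjoint pairs, and every triple contains one of them. Complete them to a partition of $\{1,\dots,6\}$ into three pairs and pick one element in each pair. The resulting triple contains no core, a contradiction.

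So all the $U_I$ are equivalent. The identity $AB=(B^{\mathsf T}A^{\mathsf T})^{\mathsf T}$ turns each decomposition into another one with the same sizes, in which $X_I$ is replaced by $Y_I^{\mathsf T}$ and hence $U_I$ by~$W_I$. By the same argument, along a further subsequence, all the $W_I$ are equivalent too.

Finally, the outputs of the six subproblems span~$\M$. For any triple~$I$, Lemma~\ref{lem:shape} now gives
\[
\M=H_I+H_{\bar I}\approx\Gamma(U_I,W_I)+\Gamma(U_{\bar I},W_{\bar I})\approx\Gamma(U_I,W_I).
\]
The last space has dimension $3N^2/4+o(N^2)$. This contradiction proves the theorem.
\end{proof}

\section{Where does the factor two come from?}\label{sec:two}

When $d=1$ and the subproblems are scalar multiplications, Theorem~\ref{thm:two} has a familiar short proof: choose a matrix $A$ of rank one on which no $f_i$ vanishes, and apply Sylvester's rank inequality to $B\mapsto AB$. For a general subproblem, the map $\mu_i(f_i(A),\cdot)$ may be singular for every~$A$. We therefore cut the subproblems into layers, on each of which a suitable \emph{block} matrix of low rank acts invertibly.

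\begin{notation}---
A \emph{module} is a pair $(G,L)$ of finite-dimensional spaces with a bilinear map $\M\times G\to L$, written $(A,y)\mapsto A*y$. A \emph{submodule} is a pair of subspaces $(G',L')$ with $\M*G'\subseteq L'$, where $\M*G'$ denotes the span of the values. The \emph{slope} of a nonzero module is $\dim G/(\dim G+\dim L)$. The module is \emph{semistable} if no nonzero submodule has a larger slope.

An array $\bA=(A_{st})\in\M^{p\times q}$ acts from $G^q$ to $L^p$ by $(y_t)\mapsto(\sum_tA_{st}*y_t)$. Its \emph{rank} is its rank as an $Np\times Nq$ matrix.
\end{notation}

We use two known facts.
\begin{itemize}
\item[(a)] Every module has a filtration by submodules whose successive quotients are semistable with strictly decreasing slopes. This is the Harder--Narasimhan filtration~\cite{Reineke}. It is obtained by taking the largest submodule of maximal slope and repeating in the quotient.
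\item[(b)] Let $\mathcal L$ be a linear space of square matrices over an infinite field. Suppose that, for every subspace~$T$, the images of $T$ under the elements of $\mathcal L$ span at least $\dim T$ dimensions. Then $\mathcal L\otimes\K^{m\times m}$ contains an invertible matrix for some $m\ge1$. This is the characterization of full non-commutative rank~\cite{FR,IQS}. By taking block diagonal matrices, the conclusion also holds for all multiples of~$m$.
\end{itemize}

\begin{lemma}\label{lem:witness}---
Consider finitely many semistable modules with the same slope $\sigma\in(0,1)$. Suppose that, on each of them, the action of $A$ depends only on $d$ linear forms in~$A$; these forms may differ from one module to another. Then there are positive integers $p,q$ with $p/(p+q)=\sigma$ and an array $\bA\in\M^{p\times q}$ of rank at most $\sqrt{dpq}$ that acts bijectively for all these modules.
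\end{lemma}

\begin{proof}
Write $\sigma=p_0/(p_0+q_0)$ with positive integers $p_0,q_0$, and let $(G,L)$ be one of the modules. The spaces $G^{q_0}$ and $L^{p_0}$ have the same dimension. Let $T\subseteq G^{q_0}$ be a subspace, and let $G'\subseteq G$ be spanned by the components of its elements. The images of $T$ under $\M^{p_0\times q_0}$ span $(\M*G')^{p_0}$, and semistability gives
\[
p_0\dim(\M*G')\ge q_0\dim G'\ge\dim T .
\]
So (b) applies. Choose a single $m$ that works for all the modules, and put $p=mp_0$ and $q=mq_0$.

For the $i$-th module, the determinant of the action of $\bA$ can now be written $\Delta_i(\varphi_i(\bA))$. Here $\varphi_i$ is a linear map of rank at most $dpq$, and $\Delta_i$ is a nonzero polynomial on $\im\varphi_i$. Put $r=\lfloor\sqrt{dpq}\rfloor$. If $r\ge\min(Np,Nq)$, then a generic $\bA$ has the required properties.

Otherwise, consider the map $(P,Q)\mapsto\varphi_i(PQ)$, where $P$ is $Np\times r$ and $Q$ is $r\times Nq$. Its differential at $(P,Q)$ has image $\varphi_i(\Gamma(U,V))$, where $U$ is the column space of $P$ and $V$ is the row space of~$Q$. By Lemma~\ref{lem:hook} applied to $\ker\varphi_i$, this differential is onto $\im\varphi_i$ at some point. The map therefore has dense image in $\im\varphi_i$, and $\Delta_i(\varphi_i(PQ))$ is a nonzero polynomial in $P$ and~$Q$. Take $\bA=PQ$ at a point where none of these finitely many polynomials vanishes.
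\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We may assume $d\le N^2$, after replacing each $F_i$ by $\im f_i$. Make $(G_i,L_i)$ a module by $A*y=\mu_i(f_i(A),y)$. We may divide $G_i$ by the subspace killed by every~$A$, and replace $L_i$ by $\M*G_i$; this preserves~\eqref{eq:dec} and increases no dimension. The module then has no submodule of slope~$1$ and no quotient of slope~$0$. So all the slopes in its filtration~(a) lie in~$(0,1)$.

Let $(G,L)$ be the direct sum of these modules, and put $g=(g_i)$ and $h=\sum h_i$, so that
\[
AB=h(A*g(B)).
\]
Let $\sigma_1>\dots>\sigma_e$ be all the slopes occurring in the $k$ filtrations. Merging these filtrations gives submodules
\[
0=(G^0,L^0)\subset(G^1,L^1)\subset\dots\subset(G^e,L^e)=(G,L).
\]
The $\ell$-th quotient is a direct sum of semistable modules of slope~$\sigma_\ell$, on each of which $A$ acts through a single $f_i(A)$. Write its two dimensions as $\sigma_\ell n_\ell$ and $(1-\sigma_\ell)n_\ell$. We have to bound $\sum_\ell n_\ell$ from below.

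\smallskip\noindent\emph{The induced filtrations.}
Put $Y^\ell=g^{-1}(G^\ell)$, $W^\ell=\row Y^\ell$ and $C^\ell=h(L^\ell)$. Then
\begin{equation}\label{eq:sandwich}
Y^\ell\ \subseteq\ E\otimes W^\ell\ =\ \M\cdot Y^\ell\ \subseteq\ C^\ell .
\end{equation}
These spaces are zero for $\ell=0$ and equal to $\M$ for $\ell=e$. Let $y_\ell$, $w_\ell$ and $z_\ell$ be the dimensions of $Y^\ell/Y^{\ell-1}$, $W^\ell/W^{\ell-1}$ and $C^\ell/C^{\ell-1}$. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:major}
\sum_{j\le\ell}y_j\ \le\ N\sum_{j\le\ell}w_j\ \le\ \sum_{j\le\ell}z_j ,
\end{equation}
and all three quantities equal $N^2$ when $\ell=e$.

\smallskip\noindent\emph{One layer.}
Fix $\ell$, and take $p$, $q$ and $\bA$ from Lemma~\ref{lem:witness} for the summands of the $\ell$-th quotient. In the composition
\[
(Y^\ell/Y^{\ell-1})^q\xrightarrow{\ g\ }(G^\ell/G^{\ell-1})^q\xrightarrow{\ \bA\ }(L^\ell/L^{\ell-1})^p\xrightarrow{\ h\ }(C^\ell/C^{\ell-1})^p,
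\]
the first map is injective, the second is bijective and the third is surjective. Its rank is therefore at least $qy_\ell-p\bigl((1-\sigma_\ell)n_\ell-z_\ell\bigr)$.

On the other hand, this composition is induced by the ordinary product of $\bA$ with a stack of $q$ matrices of~$Y^\ell$. Such a product lies in $(\im\bA)\otimes W^\ell$, where $\im\bA\subseteq\K^{Np}$ is the column space. By~\eqref{eq:sandwich}, the subspace $(\im\bA)\otimes W^{\ell-1}$ lies in $(C^{\ell-1})^p$. So the rank is at most $w_\ell\sqrt{dpq}$.

Comparing the two estimates and using $p:q=\sigma_\ell:(1-\sigma_\ell)$, we get
\begin{equation}\label{eq:layer}
n_\ell\ \ge\ \frac{y_\ell}{\sigma_\ell}+\frac{z_\ell}{1-\sigma_\ell}-w_\ell\,t_\ell\sqrt d,
\qquad t_\ell=\frac1{\sqrt{\sigma_\ell(1-\sigma_\ell)}}\ge2 .
\end{equation}

\smallskip\noindent\emph{All the layers.}
The weights $1/\sigma_\ell$ increase with~$\ell$, and the weights $1/(1-\sigma_\ell)$ decrease. Summation by parts and~\eqref{eq:major} give
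\[
\sum_\ell\frac{y_\ell}{\sigma_\ell}\ge\sum_\ell\frac{Nw_\ell}{\sigma_\ell},\qquad
\sum_\ell\frac{z_\ell}{1-\sigma_\ell}\ge\sum_\ell\frac{Nw_\ell}{1-\sigma_\ell}.
\]
We have $1/\sigma_\ell+1/(1-\sigma_\ell)=t_\ell^2$, and $Nt^2-t\sqrt d$ increases for $t\ge2$ because $\sqrt d\le N$. Adding the inequalities~\eqref{eq:layer} and using $\sum_\ell w_\ell=N$, we conclude that
\[
\sum_\ell n_\ell\ \ge\ \sum_\ell w_\ell\bigl(Nt_\ell^2-t_\ell\sqrt d\bigr)\ \ge\ N\bigl(4N-2\sqrt d\bigr).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}

\begin{remark}---
Theorem~\ref{thm:seven} remains true when the $\mu_i$ are arbitrary functions, as long as $f_i$, $g_i$ and $h_i$ are linear. Replacing $\mu_i(x,y)$ by
\[
\mu_i(x,y)-\mu_i(x,0)-\mu_i(0,y)+\mu_i(0,0)
\]
preserves~\eqref{eq:dec} and yields~\eqref{eq:support}. This inclusion survives extension of scalars, and it is all that Section~\ref{sec:seven} uses.

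In coded distributed matrix multiplication, the least number of workers for blockwise linear codes is a tensor rank~\cite{YMA}. For square matrices of even size, with workers that receive a quarter of each input and return a quarter-size result, this number is seven. We find that it is still seven for general linear codes and unlimited local computation.
\end{remark}

\begin{remark}---
Write $T_n$ for the tensor of the $n\times n$ product, $\le$ for restriction, and $k\odot S$ for the direct sum of $k$ copies of~$S$. Corollary~\ref{cor:seven} says that $T_2\otimes S\le6\odot S$ fails for every $S=T_n$.

This relation does hold for other nonzero tensors~$S$. Since $\omega<\log_26$, some power $T_2^{\otimes j}$ has rank at most~$6^j$. The usual construction of a catalyst~\cite{DFLY},
\[
S=\bigoplus_{i=0}^{j-1}6^{\,j-1-i}\odot T_2^{\otimes i},
\]
then satisfies $T_2\otimes S\le6\odot S$. So a direct sum of matrix products can save the seventh multiplication, while a single square matrix product cannot.
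\end{remark}

\begin{remark}---
Lemma~\ref{lem:hexagon} is sharp. For two subproblems of sizes $d_1,d_2\le N^2$ it gives
\[
\sqrt{N^2-d_1}+\sqrt{N^2-d_2}\le N .
\]
Cut the matrices according to $N=s+t$. Give the block product $A_{ij}B_{j\ell}$ to the first subproblem if at least two of $i,j,\ell$ equal~$1$, and to the second otherwise. This gives sizes $N^2-t^2$ and $N^2-s^2$, and hence equality. In particular, for even~$N$, two subproblems reach the total size $3N^2/2$, which six subproblems of equal size cannot reach.
\end{remark}

\begin{remark}---
Our bounds concern exact decompositions, and we do not know whether Theorem~\ref{thm:seven} holds for approximate ones. We have not computed~$c$, so Corollary~\ref{cor:seven} says nothing about small odd sizes such as~$N=5$. The bounds do not exclude savings of individual multiplications like the one in~\cite{Sedoglavic}. For scalar multiplications, Theorem~\ref{thm:two} is weaker than the known bounds on the rank~\cite{BD,AS,Landsberg14}.

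We ask whether $k$ subproblems of size at most $d$ always satisfy $kd\ge2N^2-d$. This is the classical bound when $d=1$, and Strassen's step attains it when $d=N^2/4$. It would imply that his seven subproblems cannot all be made smaller.
\end{remark}

\end{document}
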